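\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vX}{\bm{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remarks}{Remarks}

\title{Low-Rank Tensor Recovery from Separable Random Projections:\\ One Measurement at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor of low rank can be rebuilt from four of its matrix contractions. Shah, Rao and Tang used this to recover an $n_1\times n_2\times n_3$ tensor of rank $r$ from $O(r(n_1+n_2+n_3))$ separable Gaussian measurements. Their proof imports a matrix recovery theorem that rests on Gaussian comparison inequalities and concentration of measure. We give a short, self-contained proof for the same algorithm and the same measurement counts, using neither tool. One integration by parts around a planar convex curve shows that each measurement shrinks a suitable potential by a fixed factor, and a bidiagonal matrix bounds its initial value. We also correct the probability in the original statement: the exponential rate announced there holds after an arbitrarily small proportional oversampling, but fails at the exact threshold for rank one.
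\end{abstract}

\section{Introduction}

A third order tensor of rank $r$ has about $r(n_1+n_2+n_3)$ parameters, and one would like to recover it efficiently from about that many linear measurements. Shah, Rao and Tang \cite{SRT} achieve this with an algorithm called T-ReCs. It finds two contractions along each of two modes by nuclear norm minimization, and reads the factors off from eigenvectors. Their main theorem \cite[Theorem 3.3]{SRT} says that it succeeds with high probability if the Gaussian measurements per contraction in the two modes number
\begin{equation}\label{eq:counts}
m_1>3r(n_1+n_2-r),\qquad m_2>3r(n_2+n_3-r).
\end{equation}
The tensor part of their proof is brief linear algebra. The difficulty lies in recovering the contractions with the constant $3$, and that step is quoted from \cite{CRPW}.

We prove the whole theorem directly. Three points deserve mention.
\begin{itemize}
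\item \textbf{Simplicity:} The probabilistic work is in Lemmas \ref{lem:cone} and \ref{lem:spec}. They need plane convexity, scalar Gaussian integrals, and eigenvalue interlacing. No result on Gaussian processes, integral geometry or random matrices is assumed.
\item \textbf{Sample complexity:} The algorithm and the counts \eqref{eq:counts} are unchanged. Under \eqref{eq:counts} alone, the failure probability is at most $\exp(-cr^{9/5}n_2^{1/5})$, where $n_1\le n_2\le n_3$.
\item \textbf{Probability of success:} A remark in \cite{SRT} defines high probability as $1-\exp(-C_0n_1)$. We obtain this rate under \eqref{eq:counts} when $r\ge n_1^{4/9}$, and for all ranks when $3$ is replaced by $3+\eta/\sqrt r$ with any fixed $\eta>0$. Some such proviso is necessary, because the rate is false under \eqref{eq:counts} for $r=1$ (Proposition \ref{prop:lower}).
\end{itemize}

The idea is to impose the measurements one by one. Recovery succeeds once their hyperplanes have cut a certain convex cone down to the origin. We test the size of the cone against an auxiliary Gaussian vector. A single cut then involves only two vectors, the test vector and the new measurement, so its effect can be computed in a plane.

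\subsection{Related Work and Key Differences}

Chandrasekaran et al.\ \cite{CRPW} obtain the matrix threshold from Gordon's min--max comparison theorem \cite{Gordon}, Gaussian concentration, and the Davidson--Szarek bound on the norm of a Gaussian matrix \cite{DS}. The last is itself proved by comparison and concentration. We keep the standard reduction to a cone and the bound by the distance to a dilated subdifferential \cite{CRPW,OH,ALMT}.

The simplest earlier proof we know is the dual certificate argument of Cand\`es and Recht \cite{CR}. It is short and avoids the min--max theorem, but it takes the sharp constant from the Davidson--Szarek bound. Its failure bound also does not tend to zero at the threshold \eqref{eq:counts} when $r$ is bounded. The argument below is of similar length with nothing comparable left to cite, and it covers the threshold.

\begin{table}[h]
\centering\small
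\begin{tabular}{lp{7.4cm}p{4.3cm}}
\hline
\textbf{Proof}&\textbf{Imported tools}&\textbf{Failure bound at \eqref{eq:counts},\newline $r=1$, $n\times n$}\\
\hline
\cite{SRT} via \cite{CRPW}&Gordon's theorem, concentration, Davidson--Szarek&does not tend to $0$\\
\cite{CR}&Davidson--Szarek, inverse Wishart law, $\chi^2$ tail&does not tend to $0$\\
This paper&Interlacing, $\chi^2$ tail&$\exp(-cn^{1/5})$\\
\hline
\end{tabular}
\caption{Proofs of the matrix recovery step.}
\end{table}

The inequality in Lemma \ref{lem:cone} is not new. It follows from the conic Crofton formula, as used by Amelunxen et al.\ \cite{ALMT}, together with an identity of McCoy and Tropp \cite[Proposition 4.6]{MT}. Our potential is essentially their conic Wills functional. The contribution here is the planar proof, a weighted form of the classical Cauchy--Blaschke area formula $\int\rho^2=\int(h^2-h'^2)$. Lemma \ref{lem:spec} starts from Silverstein's bidiagonalization and row sum estimate \cite{Silverstein}, to which we add a clipping step and a deletion step. The eigenvector argument is due to Jennrich \cite{Harshman} and Leurgans, Ross and Abel \cite{LRA}, and is used as in \cite{SRT}.

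The companion results of \cite{SRT} on tensor completion rest on a different matrix theorem \cite{Recht}; see \cite{Hariri} for a recent improvement. We do not reprove them.

Section \ref{sec:basic} contains the deterministic part of the argument and Section \ref{sec:third} the probabilistic part. Section \ref{sec:higher} treats higher orders, and Section \ref{sec:conc} concludes.

\section{Approach and Basic Results}\label{sec:basic}

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms, and $\dagger$ the pseudoinverse. A \emph{Gaussian} vector or matrix has independent $\mathcal N(0,1)$ entries, and $\chi_k$ is the length of a Gaussian vector in $\R^k$. The letters $c,C$ denote positive absolute constants that may change from line to line. The unknown tensor is
\[
\vX=\sum_{i=1}^r u_i\otimes v_i\otimes w_i\in\R^{n_1\times n_2\times n_3},\qquad 1\le r\le n_1\le n_2\le n_3,
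\]
and it satisfies the standing hypothesis of \cite{SRT}.

\begin{assumption}\label{ass}
In each mode, the $r$ factors are linearly independent.
\end{assumption}

\subsection{Separable Measurements and Tensor Contractions}

The contractions of $\vX$ with $a\in\R^{n_3}$ and $a'\in\R^{n_1}$ are
\[
X^3_a=\sum_i\ip{w_i}{a}\,u_iv_i^T,\qquad X^1_{a'}=\sum_i\ip{u_i}{a'}\,v_iw_i^T .
\]
Draw, all independently, uniform unit vectors $a,b\in\R^{n_3}$ and $a',b'\in\R^{n_1}$, and Gaussian matrices $A_1,\dots,A_{m_1}\in\R^{n_1\times n_2}$ and $A'_1,\dots,A'_{m_2}\in\R^{n_2\times n_3}$. We observe the inner products of $\vX$ with $A_j\otimes a$, $A_j\otimes b$, $a'\otimes A'_j$ and $b'\otimes A'_j$. With $\cA(Z)=(\ip{A_j}{Z})_j$ and $\cA'(Z)=(\ip{A'_j}{Z})_j$, the data are therefore
\[
\cA(X^3_a),\quad \cA(X^3_b),\quad \cA'(X^1_{a'}),\quad \cA'(X^1_{b'}).
\]

Let $M=U_0\Sigma V_0^T$ be the thin singular value decomposition of a $p\times q$ matrix of rank $r$, and put $E=U_0V_0^T$. The matrices $U_0Y^T+Y'V_0^T$ form a space $T$ of dimension $r(p+q-r)$. Its orthogonal complement is a copy of $\R^{(p-r)\times(q-r)}$. Write $H=H_T+H_\perp$ accordingly, and define the closed convex cone
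\[
\cK(M)=\{H:\ \ip{E}{H}+\|H_\perp\|_*\le0\}.
\]

\begin{definition}
A linear map $\cA$ is \emph{faithful at $M$} if $\ker\cA\cap\cK(M)=\{0\}$.
\end{definition}

\begin{lemma}\label{lem:faithful}
If $\cA$ is faithful at $M$, then $M$ is the unique minimizer of $\|Z\|_*$ subject to $\cA(Z)=\cA(M)$, and $\cA$ is injective on $T$.
\end{lemma}
\begin{proof}
Given $H\ne0$ in $\ker\cA$, choose $W\in T^\perp$ with $\|W\|\le1$ and $\ip WH=\|H_\perp\|_*$. Then $\|E+W\|\le1$, so
\[
\|M+H\|_*\ge\ip{E+W}{M+H}=\|M\|_*+\ip EH+\|H_\perp\|_*>\|M\|_*.
\]
For the second claim, if $H\in T$ then one of $\pm H$ lies in $\cK(M)$.
\end{proof}

\subsection{Leurgans' Algorithm and T-ReCs}

The algorithm of \cite{SRT} has four steps.
\begin{enumerate}
\item For each of the four data vectors, find a matrix of least nuclear norm that fits it. Call the results $Z_1,\dots,Z_4$.
\item Take unit eigenvectors of $Z_1Z_2^\dagger$ and $(Z_2^\dagger Z_1)^T$ with nonzero eigenvalues, and pair them by eigenvalue. Do the same with $Z_3,Z_4$.
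\item Join the two lists of pairs along their common mode $2$ vectors, up to sign, to form triples $(\hat u_i,\hat v_i,\hat w_i)$.
\item Solve for weights $\gamma_i$ such that $\sum_i\gamma_i\,\hat u_i\otimes\hat v_i\otimes\hat w_i$ fits the data.
\end{enumerate}
It \emph{succeeds} if, whichever minimizers and eigenvectors are chosen, the resulting summands are the $u_i\otimes v_i\otimes w_i$.

\begin{lemma}\label{lem:tensor}
For almost every $(a,b,a',b')$ the four contractions have rank $r$, and T-ReCs succeeds whenever $\cA$ is faithful at $X^3_a,X^3_b$ and $\cA'$ is faithful at $X^1_{a'},X^1_{b'}$.
\end{lemma}
\begin{proof}
Put $\alpha_i=\ip{w_i}a$ and $\beta_i=\ip{w_i}b$. By Assumption \ref{ass}, the polynomials $\alpha_i$, $\beta_i$ and $\alpha_i\beta_j-\alpha_j\beta_i$ ($i\ne j$) are nonzero, so almost surely none of them vanishes. The matrices $U=[u_i]$ and $V=[v_i]$ have full column rank, so $X^3_a$ and $X^3_b$ have rank $r$. By Lemma \ref{lem:faithful}, $Z_1=U\operatorname{diag}(\alpha_i)V^T$ and $Z_2=U\operatorname{diag}(\beta_i)V^T$. Hence
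\[
Z_1Z_2^\dagger=U\operatorname{diag}(\alpha_i/\beta_i)U^\dagger,\qquad (Z_2^\dagger Z_1)^T=V\operatorname{diag}(\alpha_i/\beta_i)V^\dagger .
\]
The ratios are distinct and nonzero, so step 2 finds the pairs $(u_i,v_i)$ up to scale, and likewise the pairs $(v_i,w_i)$. No two $v_i$ are parallel, so step 3 joins them correctly. The true weights solve the system in step 4. They are its only solution, because the matrices $\alpha_iu_iv_i^T$ are linearly independent and lie in the space $T$ of $X^3_a$, on which $\cA$ is injective.
\end{proof}

\subsection{High Level Approach}

It remains to show that Gaussian maps are faithful. For a closed convex cone $\cK$ in a Euclidean space, a Gaussian vector $g$, and $0\le\lambda<1/2$, put
\[
h_{\cK}(g)=\max\{\ip gx: x\in\cK,\ |x|\le1\},\qquad
\Phi(\cK)=\E\big[e^{\lambda h_\cK(g)^2};\ h_\cK(g)>0\big].
\]
If $\cK$ contains some $x\ne0$, then $\Phi(\cK)\ge\Prob\{\ip gx>0\}=1/2$. We show that each measurement multiplies the expected potential $\Phi$ by at most $\sqrt{1-2\lambda}$, and then we bound its initial value.

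\section{Sample Complexity Results: Third Order Case}\label{sec:third}

\subsection{The Effect of One Measurement}

\begin{lemma}\label{lem:cone}
Let $\cK$ be a closed convex cone, let $g,g_1,\dots,g_m$ be independent Gaussian vectors, and let $0\le\lambda<1/2$. Then $\E\,\Phi(\cK\cap g_1^\perp)\le\sqrt{1-2\lambda}\;\Phi(\cK)$. Consequently
\[
\Prob\big\{\cK\cap g_1^\perp\cap\dots\cap g_m^\perp\ne\{0\}\big\}\le2(1-2\lambda)^{m/2}\,\E e^{\lambda h_\cK(g)^2}.
\]
\end{lemma}
\begin{proof}
\emph{A planar identity.} Let $S\subset\R^2$ be compact and convex with $0\in S$. For $e_\theta=(\cos\theta,\sin\theta)$, let $h(\theta)=\max_{z\in S}\ip{z}{e_\theta}$ and $\rho(\theta)=\max\{s:se_\theta\in S\}$ be its support and radial functions. With $F(s)=\int_0^se^{\lambda y^2}dy$, we claim that
\begin{equation}\label{eq:plane}
\int_0^{2\pi}\rho^2e^{\lambda\rho^2}\,d\theta=\int_{\{h>0\}}e^{\lambda h^2}\Big[h^2F'(h')-(1+2\lambda h^2)\,h'F(h')\Big]\,d\theta .
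\end{equation}
Suppose first that $h$ is smooth, with $h>0$ and $h+h''>0$. The boundary point with normal $e_\theta$ is $z=he_\theta+h'e_\theta'$. It satisfies $|z|^2=h^2+h'^2$, and its polar angle $\varphi$ satisfies $|z|^2\varphi'=\det(z,z')=h(h+h'')$. The left side of \eqref{eq:plane} is thus $\int he^{\lambda h^2}F'(h')(h+h'')\,d\theta$. Integrating the term $F'(h')h''=(F(h'))'$ by parts gives the right side.

A general $S$ is a limit of such sets containing it: mollify $h$ and add a small constant. Then $\rho$ and $h$ converge pointwise, $h'$ converges almost everywhere by convexity, and all three stay bounded. The identity passes to the limit. The set $\{h=0\}$ contributes nothing, since $h'=0$ almost everywhere on it.

\emph{Averaging.} Apply \eqref{eq:plane} to
\[
S=\{(\ip gx,\ip{g_1}x):x\in\cK,\ |x|\le1\}.
\]
Here $\rho^2$ and $h^2+h'^2$ are at most $|g|^2+|g_1|^2$, which justifies the expectations and the differentiation below. The law of $S$ is rotation invariant, so the expectation of each integrand can be computed at $\theta=0$. There
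\[
h=h_\cK(g),\qquad \rho=h_{\cK\cap g_1^\perp}(g)\le h .
\]
If $h>0$, the maximizers defining $h_\cK(g)$ form a convex set of unit vectors. So there is just one, $x=x(g)$, and $h'=\ip{g_1}{x}$. Given $g$, this is a standard normal variable $\xi$. Since $\E\,\xi F(\xi)=\E F'(\xi)=(1-2\lambda)^{-1/2}$, we obtain
\[
\E\big[\rho^2e^{\lambda\rho^2}\big]=(1-2\lambda)^{-1/2}\,\E\Big[\big((1-2\lambda)h^2-1\big)e^{\lambda h^2};\ h>0\Big].
\]
This says that the two sides of
\[
\E\big[e^{\lambda\rho^2};\ h>0\big]=\sqrt{1-2\lambda}\;\E\big[e^{\lambda h^2};\ h>0\big]
\]
have the same derivative in $\lambda$. They agree at $\lambda=0$, so they are equal. As $\rho>0$ implies $h>0$, the first assertion follows. Iterate it $m$ times and apply Markov's inequality at level $1/2$ to get the second.
\end{proof}

\subsection{The Initial Potential}

Fix $1\le r\le p\le q$ and put
\begin{equation}\label{eq:par}
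N=p+q-r,\qquad L=\big\lceil2(N/r)^{1/5}\big\rceil,\qquad t=\frac{N}{3L^2},\qquad \tau^2=2(N-t).
\end{equation}
Note that $L\le3(N/r)^{1/5}$, $t\le N/12$ and $\tau^2\ge N$. Let $D(Y)=\sum_i(\sigma_i(Y)-\tau)_+^2$ be the squared Frobenius distance from a matrix $Y$ to the ball $\{W:\|W\|\le\tau\}$.

\begin{lemma}\label{lem:spec}
If $G$ is a $(p-r)\times(q-r)$ Gaussian matrix and $0\le\lambda\le1/8$, then $\E e^{\lambda D(G)}\le Ce^{\lambda rt}$.
\end{lemma}
\begin{proof}
Write $P=p-r$ and $Q=q-r$, so that $P+Q\le N-1$. We may assume $P\ge1$, and then $L\ge3$.

Rotate the columns of $G$ so that its first row becomes $(\chi_Q,0,\dots,0)$. Then rotate the other rows so that the rest of the first column becomes $(\chi_{P-1},0,\dots,0)^T$. The remaining block is still Gaussian and independent of these two entries. Repeating, we find that $G$ has the singular values of a $P\times P$ bidiagonal matrix $B$ with independent entries $B_{ii}\sim\chi_{Q-i+1}$ and $B_{i+1,i}\sim\chi_{P-i}$. Form $\bar B$ by replacing each entry $\chi_k$ with $\min(\chi_k,\sqrt{k+t})$. Then
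\begin{equation}\label{eq:split}
D(G)\le2\|B-\bar B\|_F^2+2D(\bar B).
\end{equation}

\emph{The first term.} Chernoff's bound gives $\Prob\{\chi_k>\sqrt k+x\}\le e^{-x^2/2}$ for $x\ge0$. For $k\le N$ we have $\sqrt{k+t}-\sqrt k\ge s:=t/(3\sqrt N)$, and $s^2\ge cN^{1/5}$. So the amount $Y$ removed from an entry satisfies $\Prob\{Y>x\}\le e^{-s^2/2}e^{-x^2/2}$, and integrating this tail gives $\E e^{Y^2/4}\le1+e^{-s^2/2}$. There are fewer than $N$ entries, whence
\[
\E e^{\|B-\bar B\|_F^2/4}\le\exp\big(Ne^{-s^2/2}\big)\le C.
\]

\emph{The second term.} By \eqref{eq:split} it now suffices to show that $D(\bar B)\le rt/2$. The matrix $J=\bar B\bar B^T$ is tridiagonal with nonnegative entries, and
\[
J_{ii}\le N+2t-i,\qquad 2J_{i,i+1}\le\bar B_{ii}^2+\bar B_{i+1,i}^2\le N+2t-i.
\]
Its row sums give $\|J\|\le2(N+2t)=\tau^2+6t$.

Put $\ell=\lceil N/L^3\rceil$ and delete the rows and columns numbered $L,2L,\dots,\ell L$, as far as they exist. What remains is block diagonal. The block with indices $i>\ell L\ge3t$ has row sums at most $\tau^2$. Every other block has order less than $L$, and is bounded entrywise by $N+2t$ times the tridiagonal matrix with rows $(\frac12,1,\frac12)$. Its norm is therefore at most
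\[
(N+2t)\big(1+\cos(\pi/L)\big)\le(N+2t)(2-2/L^2)\le\tau^2 .
\]
By interlacing, at most $\ell$ singular values of $\bar B$ exceed $\tau$. Each does so by at most $\sqrt{\tau^2+6t}-\tau\le3t/\tau$. Since $\ell\le rL^2/32+1\le rL^2/6$,
\[
D(\bar B)\le\frac{9\ell t^2}{N}=\frac{3\ell t}{L^2}\le\frac{rt}2.\qedhere
\]
\end{proof}

\subsection{Separable Random Projections}

For $N\ge r$ and $m\ge3rN$ define
\[
\Gamma(m,N)=\frac{\big(m-3rN+r^{7/5}N^{3/5}\big)^2}{m}.
\]
This is increasing in $m$, so $\Gamma(m,N)\ge\frac13r^{9/5}N^{1/5}$.

\begin{lemma}\label{lem:matrix}
Let $M$ be a fixed $p\times q$ matrix of rank $r$, let $N=p+q-r$, and let $\cA$ consist of $m>3rN$ Gaussian measurements. Then $\cA$ is faithful at $M$ with probability at least $1-Ce^{-c\Gamma(m,N)}$.
\end{lemma}
\begin{proof}
Take $p\le q$, use the parameters \eqref{eq:par}, and put $d=\dim T=rN$. If $W\in T^\perp$ and $\|W\|\le\tau$, then $\ip{\tau E+W}{H}\le0$ for all $H\in\cK(M)$. Hence $h_{\cK(M)}(g)\le\|g-\tau E-W\|_F$, and the best choice of $W$ gives
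\[
h_{\cK(M)}(g)^2\le\|g_T-\tau E\|_F^2+D(g_\perp).
\]
The two terms are independent. As $\|\tau E\|_F^2=2d-2rt$, completing the square gives
\[
\E e^{\lambda\|g_T-\tau E\|_F^2}=(1-2\lambda)^{-d/2}\exp\frac{\lambda(2d-2rt)}{1-2\lambda}.
\]
Put $\Delta=m-3d+rt\le m$ and $\lambda=\Delta/(8m)\le1/8$, so that $(1-2\lambda)^{-1}\le1+3\lambda$. By Lemmas \ref{lem:cone} and \ref{lem:spec}, the failure probability is at most
\[
C\exp\Big(-\lambda(m-d)+\frac{\lambda(2d-2rt)}{1-2\lambda}+\lambda rt\Big)
\le Ce^{-\lambda\Delta+6\lambda^2d}\le Ce^{-3\Delta^2/(32m)}.
\]
Finally, $rt\ge r^{7/5}N^{3/5}/27$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\vX$ satisfy Assumption \ref{ass}. For $k=1,2$ put $N_k=n_k+n_{k+1}-r$ and suppose that $m_k>3rN_k$. Then T-ReCs recovers $\vX$ and its rank decomposition exactly, except with probability at most
\[
\exp\Big(-c\min_{k}\Gamma(m_k,N_k)\Big)\le\exp\Big(-\frac c3\,r^{9/5}n_2^{1/5}\Big).
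\]
In particular, the failure probability is at most $e^{-cn_1/3}$ if $r\ge n_1^{4/9}$. For every rank it is at most $e^{-c\eta^2n_2/4}$ if $m_k\ge(3+\eta/\sqrt r)\,rN_k$ for $k=1,2$, where $0<\eta\le1$.
\end{theorem}
\begin{proof}
Condition on $a,b,a',b'$. Lemma \ref{lem:tensor} and four applications of Lemma \ref{lem:matrix} bound the failure probability by $4C\exp(-c\min_k\Gamma(m_k,N_k))$.

The factor $4C$ can be absorbed by decreasing $c$, provided the success probability is bounded below by a positive absolute constant. By independence it suffices to check this for $\cA$ and $\cA'$ separately. Lemma \ref{lem:matrix} does so for all but finitely many triples $(p,q,r)$. For each remaining triple, note that the two contractions share the same space $T$. With a positive probability depending only on the triple, the first $\dim T$ measurement matrices are so close to an orthonormal basis of $T$ that $2\sqrt r\,\|H_T\|_F\le\|H_\perp\|_F$ on the kernel. This implies faithfulness at both contractions.

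The special cases follow from $N_k\ge n_2\ge n_1$ and $\Gamma(3rN+\eta\sqrt rN,N)\ge\eta^2N/4$.
\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item The results on which \cite{SRT} relies, Corollary 3.3 and Proposition 3.11 of \cite{CRPW}, combine to give a failure exponent of at most $\frac12(\sqrt m-\sqrt{3rN})^2\le\frac12\Gamma(m,N)$. Up to the constant $c$, Theorem \ref{thm:main} thus contains what the original proof yields, for every $m$ and $r$. Our constants are not optimized, and the earlier bounds are numerically better in moderate dimensions.
\item The deletion step in Lemma \ref{lem:spec} is needed only close to the threshold. If $m\ge(3+\eta)rN$ with $\eta\in(0,1]$ fixed, one may take $t=\eta N/8$ and $\tau^2=2(N+2t)$. The row sums alone then give $D(\bar B)=0$.
\end{enumerate}
\end{remarks}

\subsection{The Probability at the Threshold}

The proof of the theorem is complete. We now show that the rate $1-\exp(-C_0n_1)$ cannot hold under \eqref{eq:counts} for all ranks. For this purpose only, we use the quarter circle law \cite{MP}: the empirical distribution of the singular values of an $n\times n$ Gaussian matrix, divided by $\sqrt n$, converges in probability to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$.

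\begin{proposition}\label{prop:lower}
Let $r=1$, $n_1=n_2=n$ and $m_1=6n-2$, the least value allowed by \eqref{eq:counts}. With probability at least $e^{-o(n)}$, the contraction $X^3_a$ does not solve its nuclear norm program and T-ReCs does not succeed.
\end{proposition}
\begin{proof}
By orthogonal invariance and scaling, take $M=X^3_a=e_1e_1^T$. Split a matrix $H$ into $H_{11}$, the other $2n-2$ entries of its first row and column, and the remaining block $W$. Eliminate those $2n-2$ entries from $\cA(H)=0$ by an orthogonal projection in $\R^{m_1}$. Rotate the remaining $4n$ equations so that only the first involves $H_{11}$. Then $(H_{11},W)$ extends to an element of $\ker\cA$ exactly when
\[
\chi H_{11}+\ip{G_1}W=0,\qquad \ip{G_i}W=0\quad(2\le i\le4n),
\]
where $\chi\sim\chi_{4n}$ and the Gaussian matrices $G_i$ of order $n-1$ are all independent.

Let $j=\lceil\sqrt n\rceil$ and $W_0=\sum_{i\le j}x_iy_i^T$, where $(x_i,y_i)$ are the leading pairs of singular vectors of $G_1$. Let $R$ be the orthogonal projection of $W_0$ on the span of $G_2,\dots,G_{4n}$, and set $W=W_0-R$. For large $n$, $\E\|R\|_F^2=j(4n-1)/(n-1)^2$. Hence, in probability,
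\[
\|R\|_*\le\sqrt n\,\|R\|_F=o(j),\qquad |\ip{G_1}R|\le\|G_1\|_F\|R\|_F=o(j\sqrt n).
\]
Also $\|W_0\|_*=j$, and $\ip{G_1}{W_0}\ge(2-o(1))j\sqrt n$ in probability by the quarter circle law.

Fix $\varepsilon\in(0,1)$. With probability tending to $1$ we have $\ip{G_1}W>2(1-\varepsilon)\sqrt n\,\|W\|_*$. Independently, rescaling the Gaussian density shows that for large $n$
\[
\Prob\{\chi\le2(1-\varepsilon)\sqrt n\}\ge(1-\varepsilon)^{4n}\,\Prob\{\chi\le2\sqrt n\}\ge\tfrac13(1-\varepsilon)^{4n}.
\]
When both events occur, some $H\in\ker\cA$ has $H_{11}+\|W\|_*<0$. As $s\downarrow0$ we have $\|M+sH\|_*\le1+s(H_{11}+\|W\|_*)+O(s^2)$, so $M$ is not a minimizer. Since $\varepsilon$ is arbitrary, this has probability at least $e^{-o(n)}$.

Almost surely $X^3_b=\kappa M$ with $\kappa\ne0$, so step 1 may return $Z_2=\kappa Z_1$. The matrices in step 2 are then multiples of the projections on the column and row spaces of $Z_1$. A correct decomposition forces $Z_1$ to be a multiple of $M$. Since $\cA(M)\ne0$ almost surely, feasibility would give $Z_1=M$, which is impossible on the event above.
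\end{proof}

\section{Extension to Higher Order Tensors}\label{sec:higher}

Let $\vX=\sum_{l=1}^r u^1_l\otimes\dots\otimes u^K_l$ with $K\ge3$ satisfy Assumption \ref{ass}. For each $k<K$, the scheme of \cite[Section 4.1]{SRT} contracts all modes other than $k,k+1$ against $\bm A\otimes\bm B$. Here $\bm A$ and $\bm B$ are normalized Gaussian tensors on the modes before $k$ and after $k+1$. This is done for two independent draws, and $m_k$ Gaussian measurements are taken of each contraction. The algorithm runs steps 1 and 2 for every $k$, joins consecutive lists as in step 3, and solves for the weights.

\begin{theorem}
Put $N_k=n_k+n_{k+1}-r$. If $m_k>3rN_k$ for all $k<K$, this algorithm recovers $\vX$ and its rank decomposition with probability at least $1-C\sum_{k<K}e^{-c\Gamma(m_k,N_k)}$.
\end{theorem}
\begin{proof}
The contraction equals $\sum_l\alpha_l\,u^k_l(u^{k+1}_l)^T$, where $\alpha_l=\ip{\bm A\otimes\bm B}{\bigotimes_{i\ne k,k+1}u^i_l}$. The tensors $\bigotimes_{i\ne k,k+1}u^i_l$ are nonzero and no two are parallel, so the same holds for the $\alpha_l$ as polynomials in $(\bm A,\bm B)$. For two independent draws the ratios $\alpha_l/\beta_l$ are therefore almost surely defined, nonzero and distinct. The proof of Lemma \ref{lem:tensor} now applies to each consecutive pair of modes. Apply Lemma \ref{lem:matrix} to the $2(K-1)$ contractions.
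\end{proof}

\section{Conclusion and Future Directions}\label{sec:conc}

The guarantee for T-ReCs under separable random projections follows from a planar identity and an estimate for a bidiagonal matrix. Two questions remain.
\begin{enumerate}
\item \textbf{The exact rate:} For rank one at the threshold, the failure probability of the $n\times n$ matrix step lies between $e^{-o(n)}$ and $e^{-cn^{1/5}}$. We have not shown that the exponent $1/5$ is sharp.
\item \textbf{Completion:} Lemma \ref{lem:cone} depends on rotation invariance. Is there a potential that decreases in a similar way with each revealed entry?
\end{enumerate}

\end{document}
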